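\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\iid}{i.\,i.\,d.}

\begin{document}

\title{Forbidden Transcripts in Time Series: Limiting Proportion and
Null Distribution for Long Ordinal Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transcript is the permutation that converts the ordinal pattern (OP) of one
window of a time series into the OP of a later window. For successive OPs of
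length~3, all six permutations occur as transcripts. We ask how many occur for
OPs of length~$m$. For every fixed delay $\Lambda\geq1$ between the windows, it
is shown that the proportion of permutations that can occur converges, as
$m\to\infty$, to a constant $\theta_\Lambda$ strictly between 0 and~1. Thus, a
positive proportion of all permutations is forbidden, whatever the data. The
constant is the non-covering probability of an explicit Poisson model. It
satisfies $3/10\leq\theta_1\leq11/12$, and
$\ln(1-\theta_\Lambda)\sim-\Lambda^2\ln\Lambda$ as $\Lambda\to\infty$. For
independent and identically distributed continuous data and fixed delay, we also
derive the limit law of the rescaled transcript probabilities. In particular,
two independent transcripts with delay~1 coincide with a probability asymptotic
to $10/(3\,m!)$.
\end{abstract}

\section{Introduction}

Ordinal patterns (OPs) describe a window of $m$ observations by the permutation
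that sorts it \citep{bandt02}. Since permutations form a group, two OPs can be
compared through their quotient, which \citet{monetti09} named a transcript. If
both OPs come from the same time series, with windows $\Lambda$ steps apart, one
speaks of a self-transcript with coupling delay~$\Lambda$ \citep{amigo12}.
Recently, \citet{weiss26a} derived the distribution of self-transcripts for
$m=3$ and $\Lambda=1$ under the null hypothesis of independent and identically
distributed (\iid) data, and they used it to construct dependence tests. Control
charts followed in \citet{weiss26b}.

\smallskip
Their null distribution is $\frac1{24}(2,2,2,7,7,4)$. All six entries are
positive, which is needed because their Pearson statistic divides by them. This
holds although half of the transitions between successive OPs of length~3 are
impossible \citep{sousa22}, the reason being that each transcript belongs to
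many pairs of OPs. For the same reason, \citet[Section~V\,A]{amigo26} expect all
transcripts between two coupled systems to occur in general, except under
synchronization. It is natural to ask whether self-transcripts behave in this
way for longer OPs. A counting argument suggests that at least almost all
permutations should occur, since $(m+\Lambda)!$ orderings of the data are
distributed among only $m!$ transcripts.

\smallskip
We show that this is false. For each fixed~$\Lambda$, the proportion of
permutations that are the transcript of some data converges to a limit
$\theta_\Lambda\in(0,1)$. Unlike the forbidden OPs of deterministic dynamics
\citep{amigo06}, the other permutations are forbidden for every time series. For
$\Lambda=1$, the result can be stated without time series: the probability that
a uniform permutation can be made cyclic by inserting one entry into its
one-line notation tends to $\theta_1\in[\frac3{10},\frac{11}{12}]$. We also
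determine the limiting shape of the null distribution for fixed~$\Lambda$, and
the leading term of $\ln(1-\theta_\Lambda)$ for large~$\Lambda$. We are not
aware of earlier results on the number of possible self-transcripts for
general~$m$.

\smallskip
Several known ideas enter the proofs. The encoding of an OP by a cyclic
permutation was used by \citet{elizalde09}. Explaining a likelihood ratio by
short cycles is the principle of small subgraph conditioning
\citep{robinson94,janson95}. Here, the locations of the cycles matter, and the
limit is a random cut-out in the sense of \citet{mandelbrot72}. Its analysis
uses the link between covering and capacity due to \citet{kahane90}, and the
multiparameter martingale method of \citet{khoshnevisan99}.

\smallskip
Section~\ref{sec:prelim} fixes the notation and gives an exact formula for the
null distribution. Section~\ref{sec:main} describes the limit model and states
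the main theorem. The part on the null distribution is proved in
Section~\ref{sec:null}, and the parts on forbidden transcripts in
Section~\ref{sec:count}. Section~\ref{sec:concl} discusses consequences and open
questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Ordinal patterns and transcripts}

Let $S_m$ be the symmetric group on $[m]=\{1,\ldots,m\}$, where $\sigma\rho$
denotes the map $i\mapsto\sigma(\rho(i))$. Fix $\Lambda\geq1$, let
$m\geq\Lambda$, and put $n=m+\Lambda$. The OP of a window maps $k$ to the
position of its $k$th smallest entry, with ties broken by time. If $\pi$ and
$\pi'$ are the OPs of $(x_1,\ldots,x_m)$ and $(x_{1+\Lambda},\ldots,x_n)$, their
\emph{transcript} is $\tau=\pi^{-1}\pi'$. This is $\pi'\circ\pi^{-1}$ in the
right-action notation of \citet{weiss26a}. So $\tau$ maps the rank of
$x_{i+\Lambda}$ in the second window to the rank of $x_i$ in the first one.

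\smallskip
We call $\tau\in S_m$ \emph{admissible} if it is the transcript of some vector
in $\mathbb{R}^n$, and \emph{forbidden} otherwise. Let $A_{m,\Lambda}$ be the
number of admissible permutations. Let $p_m(\tau)$ be the probability of the
transcript $\tau$ for continuously distributed \iid\ data, and put
$L_m=m!\,p_m$. As the rank vector of such data is uniform, $\tau$ is admissible
iff $L_m(\tau)>0$.

\smallskip
On $S_m$, the symbols $P$, $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$
refer to the uniform distribution and its $L^2$-space. We write
$H_K=\sum_{k\leq K}1/k$. Unless stated otherwise, $c$ and $C$ are positive
constants that depend only on $\Lambda$ and may change from line to line.

\subsection{An exact formula for the null distribution}

For $u=(a_1,\ldots,a_\Lambda,b_1,\ldots,b_\Lambda)\in\mathbb{R}^{2\Lambda}$,
define the step function
\[
h_u(t)=\#\{j: b_j<t\}-\#\{j: a_j<t\}.
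\]
Let $\delta(u,v)$ be the Lebesgue measure of $\{h_u\neq h_v\}$, which is a
pseudometric. If $z_1\leq\ldots\leq z_{4\Lambda}$ are the coordinates of $u$ and
$v$ taken together, then $h_u-h_v$ takes an odd value on each interval
$(z_{2i-1},z_{2i})$. Hence,
\begin{equation}\label{pairing}
\sum_{i=1}^{2\Lambda}(z_{2i}-z_{2i-1})\ \leq\ \delta(u,v)\ \leq\ \|u-v\|_1 .
\end{equation}

A \emph{frame} is a vector $u$ whose coordinates are distinct elements of~$[n]$.
Let $\ell_j\geq\lfloor m/\Lambda\rfloor$ be the number of $i\in[m]$ with
$i\equiv j \pmod\Lambda$. The frame of a rank vector $(R_1,\ldots,R_n)$ is given
by $a_j=R_j$ and $b_j=R_{j+\ell_j\Lambda}$, so it lists the ranks of the first
and the last $\Lambda$ observations. Given a frame, let
$\alpha:[n]\setminus\{b_1,\ldots,b_\Lambda\}\to[m]$ and
$\beta:[n]\setminus\{a_1,\ldots,a_\Lambda\}\to[m]$ be the increasing bijections.
Define $\rho_u\in S_m$ by
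\[
\rho_u(\alpha(a_j))=\beta(b_j),\qquad
\rho_u(\alpha(w))=\beta(w)\quad\text{if $w$ is not a coordinate of $u$}.
\]
We need three properties of~$\rho_u$.
\begin{itemize}
\item[(F1)] If $w=\alpha^{-1}(i)$ is not a coordinate of $u$, then
$\rho_u(i)=i+h_u(w)$. This holds by the definitions.
\item[(F2)] If $i$ has distance more than $\Lambda$ from all coordinates, then
$\rho_u(i)=i+h_u(i)$. This follows from (F1), as $0\leq w-i\leq\Lambda$.
\item[(F3)] If increasing $a_1$ by one gives another frame, then this changes
the sign of~$\rho_u$. Indeed, it swaps the images of $\alpha(a_1)$ and
$\alpha(a_1+1)$.
\end{itemize}

For a vector $\xi$ of $\Lambda$ distinct elements of $[m]$, called \emph{marks},
let $\cC(\xi)$ be the set of permutations in which $\xi_1,\ldots,\xi_\Lambda$
lie in different cycles, of lengths $\ell_1,\ldots,\ell_\Lambda$. These cycles
exhaust $[m]$, and $|\cC(\xi)|=(m-\Lambda)!$. Put
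$f_\xi=\ind_{\cC(\xi)}/P(\cC(\xi))$. The marks of a frame are
$\xi(u)=(\alpha(a_1),\ldots,\alpha(a_\Lambda))$, and $E_u$ denotes the average
over all $n!/(m-\Lambda)!$ frames.

\begin{prop}\label{exact}
For all $\tau\in S_m$, it holds that
\[
p_m(\tau)=\tfrac1{n!}\,\#\{u:\tau\rho_u\in\cC(\xi(u))\},
\qquad\text{and thus}\qquad
L_m(\tau)=E_u\,f_{\xi(u)}(\tau\rho_u).
\]
\end{prop}

\begin{proof}
If $R$ has frame $u$, its transcript is given by
$\tau(\beta(R_{i+\Lambda}))=\alpha(R_i)$. So $\tau\rho_u$ maps $\alpha(R_i)$ to
$\alpha(R_{i-\Lambda})$ for $\Lambda<i\leq m$, and $\alpha(R_j)$ to
$\alpha(R_{j+(\ell_j-1)\Lambda})$ for $j\leq\Lambda$. Therefore, $\tau\rho_u$
belongs to $\cC(\xi(u))$ and determines~$R$. As there are $(m-\Lambda)!$ rank
vectors with frame $u$, the map $R\mapsto\tau\rho_u$ is a bijection onto
$\cC(\xi(u))$.
\end{proof}

\begin{example}\label{ex}
Let $\Lambda=1$. Then $\rho_u$ rotates a nonempty interval of $[m]$ by one step,
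upwards or downwards, and $(m+1)!\,p_m(\tau)$ counts the choices of interval and
direction for which $\tau\rho_u$ is an $m$-cycle. For $m=3$, we recover the
counts $2,2,2,7,7,4$. If $\tau$ fixes $1$ and $m$, the interval has to be $[m]$,
so $\tau$ has to be even. Hence, $(1,3,2,4)$ is forbidden, and forbidden
transcripts exist for every $m\geq4$.

Note also that $\tau$ arises from the $(m+1)$-cycle
$R_{m+1}\mapsto R_m\mapsto\cdots\mapsto R_1\mapsto R_{m+1}$ by deleting the
entry at position $R_1$ of its one-line notation and ranking the remaining
entries. So $\tau$ is admissible iff it can be made cyclic by inserting one
entry.
\end{example}

\section{Distributional Properties of Long Transcripts}\label{sec:main}

\subsection{A Poisson process of loops}

A frame contributes to $p_m(\tau)$ only if $\tau\rho_u$ has no short cycle. By
(F2), a single relation $\tau(i+\epsilon)=i$ rules out almost all frames with
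$h_u(i)=\epsilon$. The following model describes the joint effect of all such
obstacles.

\smallskip
Equip $[0,1]\times\{-\Lambda,\ldots,\Lambda\}$ with the product $|\cdot|$ of
Lebesgue and counting measure. A \emph{loop of length $k$} is a set of $k$
points of this space. Independently for $k=1,2,\ldots$, generate loops from a
Poisson process of $k$-tuples whose intensity is $1/k$ times the $k$-fold
product measure. Almost surely, there are finitely many loops of each length,
and the abscissae of all their points are distinct and lie in $(0,1)$. The
number of loops of length $k$ inside a set $B$ is Poisson with mean $|B|^k/k$,
so
\begin{equation}\label{contain}
P(B\text{ contains a loop})=|B|\qquad\text{if }|B|\leq1 .
\end{equation}

For $u\in[0,1]^{2\Lambda}$, consider the graph
\[
G_u=\{(t,h_u(t)): t\in(0,1)\text{ is not a coordinate of }u\}.
\]
A loop \emph{blocks} $u$ if it is contained in~$G_u$. Let $\cF_K$ be the
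$\sigma$-field generated by the loops of length at most $K$, and let $\cU_K$ be
the set of those $u$ that none of them blocks. Each loop blocks an open set, so
$\cU_K$ is compact. We define
\[
\cU=\bigcap_K\cU_K,\qquad
\theta_\Lambda=P(\cU\neq\emptyset)=\lim_{K\to\infty}P(\cU_K\neq\emptyset),
\qquad W_K=e^{H_K}\operatorname{vol}(\cU_K).
\]

We shall repeatedly use the following second-moment bound. For $K\geq0$ and a
probability measure $\nu$ on the cube, put
\[
\Phi_K(\delta)=\exp\Big(\sum_{k>K}\frac{(1-\delta)^k}{k}\Big),\qquad
I_K(\nu)=\iint\Phi_K(\delta(u,v))\,\nu(du)\,\nu(dv).
\]
For $N\geq K$, let $Y_N$ be $e^{H_N-H_K}$ times the $\nu$-measure of the points
not blocked by any loop with length in $(K,N]$. Since $|G_u|=1$ and
$|G_u\cap G_v|=1-\delta(u,v)$, this is a martingale with mean one whose second
moments increase to $I_K(\nu)$. If $I_K(\nu)<\infty$, it converges almost surely
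and in $L^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{second}
P\big(\lim\nolimits_N Y_N>0\big)\ \geq\ 1/I_K(\nu).
\end{equation}

\begin{prop}\label{kappa}
The martingale $W_K$ converges almost surely and in $L^2$ to a variable $W$ with
$E[W]=1$ and
\[
E[W^2]=\kappa_\Lambda:=\binom{4\Lambda}{2\Lambda}^{-1}\sum_{z=1}^{2\Lambda}
\frac{4\Lambda}{4\Lambda-z-1}\cdot\frac{z\,2^z}{4\Lambda-z}
\binom{4\Lambda-z}{2\Lambda}.
\]
In particular, $\kappa_1=10/3$ and $\kappa_2=68/35$.
\end{prop}

\begin{proof}
As $\Phi_0(\delta)=1/\delta$, we have to compute $E[1/\delta(u,v)]$ for
independent uniform $u,v$. The successive values of $h_u-h_v$ form a uniform
$\pm1$ bridge with $4\Lambda$ steps, which is independent of the $4\Lambda+1$
spacings between the coordinates. By the ballot theorem, there are
$\frac{z\,2^z}{4\Lambda-z}\binom{4\Lambda-z}{2\Lambda}$ bridges with exactly $z$
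returns to zero. For such a bridge, $\delta(u,v)$ is a sum of $4\Lambda-z$
spacings. So it is $\mathrm{Beta}(4\Lambda-z,z+1)$-distributed, and its
reciprocal has mean $4\Lambda/(4\Lambda-z-1)$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
In parts \textup{(a)--(c)}, let the delay $\Lambda\geq1$ be fixed.
\begin{itemize}
\item[\textup{(a)}] If $\tau$ is uniform on $S_m$, then
$L_m(\tau)\overset{d}{\to}W$ and $E[L_m^2]\to\kappa_\Lambda$ as $m\to\infty$.
\item[\textup{(b)}] It holds that
$\lim_{m\to\infty}A_{m,\Lambda}/m!=\theta_\Lambda=P(W>0)$.
\item[\textup{(c)}] The limit satisfies
$1/\kappa_\Lambda\leq\theta_\Lambda\leq1-(2\Lambda+1)^{-(\Lambda+1)^2}$, and
$\frac3{10}\leq\theta_1\leq\frac{11}{12}$.
\item[\textup{(d)}] As $\Lambda\to\infty$, we have
$\ln(1-\theta_\Lambda)=-\Lambda^2\ln\Lambda+O(\Lambda^2\ln\ln\Lambda)$.
\end{itemize}
\end{theorem}

Part (b) does not follow from part (a), which cannot distinguish a forbidden
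transcript from one with a positive probability of order $o(1/m!)$. Together,
they imply the following.

\begin{cor}\label{conseq}
For fixed $\Lambda$ and $m\to\infty$, the null distribution $p_m$ satisfies
\begin{align*}
m!\sum\nolimits_\tau p_m(\tau)^2\ &\to\ \kappa_\Lambda,\\
\ln m!+\sum\nolimits_\tau p_m(\tau)\ln p_m(\tau)\ &\to\ E[W\ln W]
\ \in\ [-\ln\theta_\Lambda,\ \ln\kappa_\Lambda].
\end{align*}
Furthermore, $p_m$ and the uniform distribution on the admissible transcripts
are mutually contiguous: a sequence of events has vanishing probability under
one of them iff it has under the other.
\end{cor}

\begin{proof}
The left-hand sides are $E[L_m^2]$ and $E[L_m\ln L_m]$, so the limits follow
from (a). The bounds are Jensen's inequality under the measure $W\,dP$. For a
set $B$ of admissible transcripts and $\varepsilon>0$, we have
$p_m(B)\leq\|L_m\|\,P(B)^{1/2}$ and
$P(B)\leq p_m(B)/\varepsilon+P(0<L_m\leq\varepsilon)$. By (a) and (b), the last
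term has upper limit at most $P(0<W\leq\varepsilon)$, which vanishes as
$\varepsilon\to0$. Since $\theta_\Lambda>0$, contiguity follows.
\end{proof}

\section{Asymptotics of the Null Distribution}\label{sec:null}

\subsection{Reduction to short cycles}

Let $\cD_r(\xi)$ be the set of $\sigma\in S_m$ that have no cycle of length at
most $r$ and satisfy $\sigma^k(\xi_i)\neq\xi_j$ for all $i,j$ and
$1\leq k\leq r$. Let $\cC_r(\xi)$ consist of its elements with sign
$(-1)^{m-\Lambda}$. Then $\cC(\xi)\subset\cC_r(\xi)$ for
$r\leq m/(2\Lambda^2)$. In analogy to Proposition~\ref{exact}, define
\[
f_{\xi,K}=\ind_{\cC_K(\xi)}/P(\cC_K(\xi)),\qquad
L_{m,K}(\tau)=E_u\,f_{\xi(u),K}(\tau\rho_u).
\]
The functions $f_\xi$ and $f_{\xi,K}$ are far apart in $L^2$. We show that their
averages $L_m$ and $L_{m,K}$ are nevertheless close.

\smallskip
For a function $\phi$ on $S_m$ and a partition $\lambda$ of $m$, let
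$\phi^\lambda$ be the orthogonal projection of $\phi$ on the $\lambda$-isotypic
component. These projections commute with left and right translations. Let
$\lambda'$ be the conjugate partition, and put
$r(\lambda)=m-\max(\lambda_1,\lambda_1')$. Two published facts are used.
\begin{itemize}
\item[(R1)] The sum of the components with $\lambda_1\geq m-r$ is spanned by the
indicators of the events $\{\sigma(i_1)=j_1,\ldots,\sigma(i_r)=j_r\}$
\citep{ellis11}. We write $\Pi_r$ for the projection on this space.
\item[(R2)] There are absolute constants $b_0>0$ and $q_0\in(0,1)$ such that,
for all large $N$, each irreducible character $\chi^\mu$ of $S_N$ and each
$t\in S_N$ moving $s$ points satisfy
$|\chi^\mu(t)|/\chi^\mu(\mathrm{id})\leq\max(\mu_1/N,\mu_1'/N,q_0)^{b_0s}$
\citep{roichman96}.
\end{itemize}
Let $S_m^\xi\cong S_{m-\Lambda}$ be the subgroup fixing all marks. A function is
\emph{$\xi$-invariant} if it is invariant under conjugation by~$S_m^\xi$. This
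holds for $f_\xi$, for $f_{\xi,K}$, and for their isotypic components.

\begin{lemma}\label{low}
\textup{(a)} If $1\leq r\leq m/(2\Lambda^2)$, then $P(\cD_r(\xi))\geq1/(6r)$.

\textup{(b)} For fixed $K$, we have $P(\cC_K(\xi))\to e^{-H_K}/2$ as
$m\to\infty$.

\textup{(c)} All $\xi$-invariant functions that have mean one and vanish outside
$\cD_r(\xi)$ have the same image under~$\Pi_r$.
\end{lemma}

\begin{proof}
(a) Let $q_s$ be the probability that a uniform element of $S_s$ has no cycle of
length at most~$r$. The cycle through a given point has a uniform length, so
$s\,q_s=1+\sum_{i=r+1}^{s-r-1}q_i$ for $s>r$. By induction,
$q_s\geq1/(2r+1)$. By symmetry, we may choose the marks at random. Given
$\sigma$, two different marks violate the remaining condition with probability
at most $\Lambda(\Lambda-1)r/(m-1)\leq1/2$.

(b) For $r=K$, the numbers $q_s$ have the generating function
$(1-z)^{-1}\exp(-\sum_{k\leq K}z^k/k)$, so they tend to $e^{-H_K}$. If the
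permutations are weighted by their sign, the generating function becomes
$(1+z)\exp(\sum_{k\leq K}(-z)^k/k)$. It is entire, so its coefficients tend to
zero. The condition on the marks fails with probability $O(1/m)$.

(c) Take an indicator from (R1), and average it over conjugation by~$S_m^\xi$.
It suffices to show that this average is constant on $\cD_r(\xi)$. Form the
directed graph with the arcs $i_l\to j_l$, and include all marks as vertices.
Call a map $\varphi$ from its vertices to $[m]$ a homomorphism if it fixes the
marks and $\sigma(\varphi(i))=\varphi(j)$ for each arc $i\to j$. The average is
a constant multiple of the number of injective homomorphisms. By M\"obius
inversion, this number is a fixed linear combination of the numbers of all
homomorphisms of the graphs obtained by identifying vertices. The latter numbers
are products over connected components, each having at most $r$ arcs.

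Let $\sigma\in\cD_r(\xi)$. A component has no homomorphism if it carries two
marks, or if it contains a cycle with unequal numbers of forward and backward
arcs. Otherwise, it has one homomorphism if it carries a mark, and $m$ if it
does not. None of these numbers depends on~$\sigma$.
\end{proof}

The next lemma shows that components with large $r(\lambda)$ decorrelate under
translation. We write $(T_\gamma\phi)(\sigma)=\phi(\sigma\gamma)$.

\begin{lemma}\label{high}
Let $m$ be large and $r=r(\lambda)\geq2\Lambda$. Let $\phi$ and $\psi$ belong to
the $\lambda$-isotypic component, where $\phi$ is $\xi$-invariant and $\psi$ is
$\zeta$-invariant. If $\gamma\in S_m$ moves $s$ points, then
\[
|\langle\phi,T_\gamma\psi\rangle|\ \leq\ C\,e^{-crs/m}\,\|\phi\|\,\|\psi\| .
\]
\end{lemma}

\begin{proof}
Consider the $s$ pairs $(\gamma^{-1}(i),i)$ with $i$ moved by~$\gamma$. At most
$4\Lambda$ of them contain a mark of $\xi$ or $\zeta$, and each meets at most
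two others. So we can select $2k$ disjoint pairs without marks, where
$k\geq s/6-2\Lambda$. Let $i_1,\ldots,i_{2k}$ be their second entries, let
$y_l$ be the transposition of $i_{2l-1}$ and $i_{2l}$, and put
$t_l=\gamma^{-1}y_l\gamma\,y_l$. The $t_l$ are double transpositions with
disjoint supports, and they generate a subgroup $\Gamma\subset S_m^\zeta$ of
order~$2^k$.

Conjugating $\gamma$ by a product of some $y_l$ gives $\gamma t$, where $t$ is
the product of the corresponding~$t_l$. Both $\phi$ and $\psi$ are invariant
under this conjugation, so
$\langle\phi,T_\gamma\psi\rangle=\langle\phi,T_\gamma T_t\psi\rangle$ for all
$t\in\Gamma$. With the orthogonal projection $Q=2^{-k}\sum_{t\in\Gamma}T_t$, we
get
\[
|\langle\phi,T_\gamma\psi\rangle|\leq\|\phi\|\,\|Q\psi\|,\qquad
\|Q\psi\|^2=2^{-k}\sum_{t\in\Gamma}\langle\psi,T_t\psi\rangle .
\]
As $\psi$ is $\zeta$-invariant, $T_t$ may be replaced in the last sum by its
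average over the conjugacy class of $t$ in~$S_m^\zeta$. This average acts as the
scalar $\chi^\mu(t)/\chi^\mu(\mathrm{id})$ on the $\mu$-isotypic component for
$S_m^\zeta$. By the branching rule, only partitions $\mu\subset\lambda$ occur,
and they satisfy
\[
\frac{\max(\mu_1,\mu_1')}{m-\Lambda}\leq\frac{m-r}{m-\Lambda}\leq1-\frac r{2m}.
\]
Also, $q_0\leq q_0^{r/m}$. Hence, if $t$ is a product of $j$ generators, (R2)
yields $|\langle\psi,T_t\psi\rangle|\leq e^{-crj/m}\|\psi\|^2$. It follows that
$\|Q\psi\|^2\leq\big(\frac12+\frac12e^{-cr/m}\big)^k\|\psi\|^2$. Since $r\leq m$
and $k\geq s/6-2\Lambda$, this implies the claim.
\end{proof}

\begin{prop}\label{approx}
For $K\geq2\Lambda$, we have
$\limsup_{m\to\infty}\|L_m-L_{m,K}\|^2\leq CK^{-\Lambda}$.
\end{prop}

\begin{proof}
Let $m$ be large in terms of~$K$. Put $g_\xi=f_\xi-f_{\xi,K}$ and
$\omega_\lambda=\|g_\xi^\lambda\|^2$, which does not depend on~$\xi$. The
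function $g_\xi$ is supported on permutations of one sign, and multiplication by
the sign exchanges the components $\lambda$ and~$\lambda'$. Thus,
$\omega_\lambda=\omega_{\lambda'}$. By Lemma~\ref{low}(c), $\Pi_Kg_\xi=0$, so
$\omega_\lambda=0$ whenever $r(\lambda)\leq K$.

For $K<r\leq m/(2\Lambda^2)$, Lemma~\ref{low} shows that $f_\xi$ has the same
projection as $\ind_{\cD_r(\xi)}/P(\cD_r(\xi))$, whence
$\|\Pi_rf_\xi\|^2\leq6r$. For larger $r$, we use
$\|f_\xi\|^2\leq m^\Lambda\leq Cr^\Lambda$. Moreover, $\|f_{\xi,K}\|^2\leq6K$ by
Lemma~\ref{low}(b). Altogether,
\begin{equation}\label{weights}
\sum_{\lambda:\,r(\lambda)\leq r}\omega_\lambda\ \leq\ 2\,\|\Pi_rg_\xi\|^2
\ \leq\ Cr^\Lambda\qquad\text{for all }r>K .
\end{equation}

Let $s(u,v)$ be the number of points moved by $\rho_u^{-1}\rho_v$. By (F2),
$\delta(u,v)\leq s(u,v)+C$. So by \eqref{pairing}, $s(u,v)\leq s$ implies that
the coordinates of $u$ and $v$ can be split into $2\Lambda$ pairs with gaps at
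most $s+C$. The proportion of such $(u,v)$ is at most $C((s+1)/m)^{2\Lambda}$.
Therefore, for $1\leq r\leq m$,
\[
E_uE_v\,e^{-crs(u,v)/m}\ \leq\
C\sum_{i\geq0}e^{-ci}\Big(\frac{i+2}{r}\Big)^{2\Lambda}\ \leq\ Cr^{-2\Lambda}.
\]
Now Lemma~\ref{high} gives
\[
\|L_m-L_{m,K}\|^2
=E_uE_v\sum_\lambda\big\langle g_{\xi(u)}^\lambda,\,
T_{\rho_u^{-1}\rho_v}\,g_{\xi(v)}^\lambda\big\rangle
\ \leq\ C\sum_{r(\lambda)>K}\omega_\lambda\,r(\lambda)^{-2\Lambda}.
\]
By \eqref{weights}, the terms with $2^iK<r(\lambda)\leq2^{i+1}K$ contribute at
most $C(2^iK)^{-\Lambda}$. Summation over $i\geq0$ completes the proof.
\end{proof}

\subsection{The Poisson limit}

A \emph{shifted cycle} of $\tau$ of length $k$ is a cyclic sequence
$(i_1,\epsilon_1),\ldots,(i_k,\epsilon_k)$ with distinct positions $i_l\in[m]$
and integer shifts $|\epsilon_l|\leq\Lambda$, such that
$\tau(i_l+\epsilon_l)=i_{l+1}$ for all $l$ modulo~$k$. We identify it with the
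loop having the points $(i_l/m,\epsilon_l)$.

\begin{lemma}\label{poisson}
For fixed $K$ and uniform $\tau\in S_m$, the point process of the shifted cycles
of length at most $K$ converges in distribution to the Poisson process of loops
of length at most~$K$.
\end{lemma}

\begin{proof}
We compute factorial moments. Consider families of distinct cyclic sequences
with a fixed total length~$k$. Call a family separated if its positions have
distance more than $2\Lambda$ from each other and from $1$ and~$m$. A separated
family occurs with probability $(m-k)!/m!\sim m^{-k}$. As a cyclic sequence of
length $l$ is represented by $l$ tuples, the separated families give the Poisson
factorial moments in the limit.

Any other family that can occur prescribes a number $d\leq k$ of distinct
relations $\tau(i)=i'$, and it has probability $O(m^{-d})$. Form a bipartite
graph on the $d$ arguments and the $d$ values, by joining an argument and a
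value if they differ by at most~$\Lambda$. There is no isolated vertex. If the
graph is not a perfect matching, it has at most $d-1$ components, so there are
$O(m^{d-1})$ such families. If it is a perfect matching, each position
determines its shift and its successor. Then the members of the family are
disjoint and $d=k$, and again only $O(m^{d-1})$ families fail to be separated.
The total contribution of the non-separated families is thus $O(1/m)$.
\end{proof}

By Skorokhod's theorem, we may couple the permutations such that, for a given
$K$, this convergence holds almost surely.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Fix $K$. Call a frame $u$ free if no shifted cycle of length at most $K$
satisfies $\epsilon_l=h_u(i_l)$ for all~$l$. For each $u$, this event and the
event $\tau\rho_u\in\cD_K(\xi(u))$ differ with probability $O(1/m)$, uniformly
in~$u$. Indeed, (F2) fails only at a bounded number of positions, a short cycle
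or shifted cycle passes through one of them with probability $O(1/m)$, and the
same bound applies to a short path between two marks.

Up to an error that vanishes in mean, $P(\cC_K(\xi))\,L_{m,K}$ is therefore the
proportion of frames that are free and give $\tau\rho_u$ the sign
$(-1)^{m-\Lambda}$. In the coupling, the proportion of free frames tends to
$\operatorname{vol}(\cU_K)$. Pair the frames that differ only by having
$a_1=2i-1$ or $a_1=2i$. Apart from a vanishing proportion, all frames are
paired, and both members of a pair are free or both are not. By (F3), exactly
one member has the required sign. Together with Lemma~\ref{low}(b), this gives
$L_{m,K}\overset{d}{\to}W_K$. As $L_{m,K}$ is bounded for fixed $K$, the second
moments converge as well. Letting $K\to\infty$, the claim follows from
Propositions~\ref{kappa} and~\ref{approx}.
\end{proof}

\section{Asymptotics of the Number of Admissible Transcripts}\label{sec:count}

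\subsection{Existence of the limiting proportion}

\begin{prop}\label{sandwich}
It holds that
\[
P(W>0)\ \leq\ \liminf_{m\to\infty}\frac{A_{m,\Lambda}}{m!}\ \leq\
\limsup_{m\to\infty}\frac{A_{m,\Lambda}}{m!}\ \leq\ P(\cU\neq\emptyset).
\]
\end{prop}

\begin{proof}
The first inequality follows from Theorem~\ref{main}(a), as
$A_{m,\Lambda}/m!=P(L_m>0)$. For the last one, fix $K$ and use the coupling. For
large $m$, the points $(t,\epsilon)$ of the loops of length at most $K$
correspond bijectively to the elements $(i,\epsilon)$ of the shifted cycles, and
$i\mapsto t$ is strictly increasing.

Suppose that $\tau\rho_u\in\cC(\xi(u))$ for some frame~$u$. Extend the map
$\alpha^{-1}(i)\mapsto t$ to an increasing homeomorphism from $[0,n+1]$ to
$[0,1]$, and let $u'$ be the coordinatewise image of~$u$. If a loop of length at
most $K$ blocked $u'$, then (F1) would give $\rho_u(i)=i+\epsilon$ for all
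elements of the corresponding shifted cycle. So $\tau\rho_u$ would have a cycle
of length at most $K$, which is impossible for large~$m$. Hence, $u'\in\cU_K$.
The upper limit is thus at most $P(\cU_K\neq\emptyset)$ for each~$K$.
\end{proof}

It remains to show that $\cU\neq\emptyset$ implies $W>0$ almost surely. For
this, we need a converse to \eqref{second}. It is a version for boxes of the
capacity bound of \citet{kahane90}, and we derive it by the argument of
\citet{khoshnevisan99}. The tool is Cairoli's inequality
\citep[Chapter~1]{khoshnevisan02}: if independent random elements are attached
to the points of a finite grid in $\mathbb{R}^q$, and if $M(z)$ is the
conditional mean of $Y$ given the elements at the points $y\leq z$, then
$\|\max_z|M(z)|\|_2\leq2^q\|Y\|_2$.

\begin{lemma}\label{boxes}
Consider countably many independent Poisson processes of bounded open
axis-parallel boxes in $\mathbb{R}^q$, with finite intensities whose sum is
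$\mu$. Let the compact set $F$ fail to be covered by the boxes with probability
$p>0$. Then there is a probability measure $\nu$ on $F$ with
\[
\iint\exp\big(\mu\{B: y,z\in B\}\big)\,\nu(dy)\,\nu(dz)\ \leq\ 16^q/p .
\]
\end{lemma}

\begin{proof}
On the event $A$ that $F$ is not covered, let $Z$ be its lexicographically
smallest uncovered point. Let $\nu$ be the law of $Z$ given~$A$. Now retain only
finitely many of the processes, with total intensity $\mu'$, and let $I$ be the
double integral with $\mu'$ in place of~$\mu$. By monotone convergence, it
suffices to show $I\leq16^q/p$. Note that $I=E[Y^2]<\infty$ for
\[
Y=\int e^{\mu'\{B:\,y\in B\}}\,\ind\{y\text{ lies in no retained box}\}\,\nu(dy).
\]
Write $B\prec z$ if the lower corner of $B$ is strictly below $z$ in each
coordinate. The conditional mean of $Y$ given the retained boxes $B\prec z$ is
\[
M(z)=\int e^{\mu'\{B\prec z:\,y\in B\}}\,
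\ind\{y\text{ lies in no retained box }B\prec z\}\,\nu(dy).
\]
This function is continuous along increasing sequences, so its supremum equals
the one over rational~$z$. By Cairoli's inequality,
$\|\sup_zM(z)\|_2\leq2^q\sqrt I$.

For $y\geq z$, the boxes $B\prec z$ containing $y$ are exactly the boxes
containing both $y$ and~$z$. So on $A$,
$M(Z)\geq\int_{y\geq Z}\exp(\mu'\{B: y,Z\in B\})\,\nu(dy)$. Apply this argument
to all $2^q$ orientations of the axes, and let $M^*$ be the sum of the suprema.
Then $pI\leq E[\ind_AM^*]\leq4^q\sqrt{pI}$, as required.
\end{proof}

The measure from Lemma~\ref{boxes} may be singular, whereas $W$ is defined by
volumes. The next lemma closes this gap.

\begin{lemma}\label{smooth}
Let $K\geq1$, and condition on~$\cF_K$. For each probability measure $\nu$ on
$\cU_K$, we have $P(W>0\mid\cF_K)\geq c/I_K(\nu)$.
\end{lemma}

\begin{proof}
First, we note that
\begin{equation}\label{kernel}
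e^{-1}\max\{1,(K\delta)^{-1}\}\ \leq\ \Phi_K(\delta)\ \leq\
e\,\max\{1,(K\delta)^{-1}\}.
\end{equation}
Indeed, $\Phi_K(\delta)=\delta^{-1}\exp(-\sum_{k\leq K}(1-\delta)^k/k)$, where
the sum lies between $H_K-K\delta$ and $H_K$, and $\Phi_K$ is decreasing and at
least one.

The abscissae of the loops of length at most $K$ cut $[0,1]$ into intervals,
whose products we call cells. Being blocked by one of these loops is constant on
each open cell. We claim that $\cU_K$ is a union of closed cells. Let
$u\in\cU_K$. If some of its coordinates equal the abscissa of a loop point
$(t,\epsilon)$, move them slightly off~$t$. Changing the side for one of them
changes $h_u(t)$, so we can arrange that $h_u(t)\neq\epsilon$. The resulting
point is still unblocked, and it lies in an open cell whose closure
contains~$u$. This proves the claim.

Let $\varepsilon$ be the shortest side of a cell. For $u\in\cU_K$, let $u^*$ be
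uniform on the points of $\cU_K$ within maximum distance $\varepsilon$ of~$u$.
This set has volume at least $\varepsilon^{2\Lambda}$. For independent $u^*$ and
$v^*$, we show that
\begin{equation}\label{mollify}
E\big[1/\delta(u^*,v^*)\big]\ \leq\ C/\delta(u,v).
\end{equation}
If $\delta(u,v)\geq8\Lambda\varepsilon$, then
$\delta(u^*,v^*)\geq\delta(u,v)/2$ by the upper bound in \eqref{pairing}.
Otherwise, we use the lower bound in \eqref{pairing}. Summing over all pairings
of the coordinates, it gives
$P(\delta(u^*,v^*)\leq y)\leq C(y/\varepsilon)^{2\Lambda}$. As $2\Lambda\geq2$,
the mean in \eqref{mollify} is at most $C/\varepsilon$, which is again
sufficient.

Let $\nu^*$ be the law of $u^*$ if $u$ has law~$\nu$. By \eqref{kernel} and
\eqref{mollify}, $I_K(\nu^*)\leq C\,I_K(\nu)$. Since $\nu^*$ is carried by
$\cU_K$ and has a density of at most $\varepsilon^{-2\Lambda}$, its martingale
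satisfies $Y_N\leq\varepsilon^{-2\Lambda}W_N$. Now apply \eqref{second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
The set blocked by a loop need not be a box, so we use local coordinates. A
\emph{chart} consists of a number $0\leq q\leq2\Lambda$, heights
$\eta_0,\ldots,\eta_q\in\{-\Lambda,\ldots,\Lambda\}$ with
$\eta_{i-1}\neq\eta_i$, and disjoint compact intervals $J_1<\ldots<J_q$ in
$(0,1)$ with rational endpoints. There are countably many charts. For
$z\in J=J_1\times\cdots\times J_q$, let $\tilde h_z$ be the step function on
$(0,1)$ with successive values $\eta_0,\ldots,\eta_q$ and jumps at
$z_1,\ldots,z_q$. Let $\tilde G_z$ be its graph without the jump points.

For a given chart, let $F_K$ be the set of $z\in J$ such that $\tilde h_z=h_u$
almost everywhere on $(0,1)$ for some $u\in\cU_K$. It is determined by $\cF_K$,
and it is compact because both step functions depend continuously, in $L^1$, on
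their parameters. Let $B_K$ be the event that, for some $z\in F_K$, no loop of
length greater than $K$ is contained in~$\tilde G_z$. We claim that
\begin{equation}\label{compare}
P(B_K\mid\cF_K)\ \leq\ C\,P(W>0\mid\cF_K).
\end{equation}
For $q=0$, the left-hand side vanishes, as a set of measure one contains
infinitely many loops. Let $q\geq1$. If $t$ lies in none of the $J_i$, the
condition $(t,\epsilon)\in\tilde G_z$ does not depend on~$z$. If $t\in J_i$, it
means $z_i>t$ for $\epsilon=\eta_{i-1}$, it means $z_i<t$ for $\epsilon=\eta_i$,
and it fails for other~$\epsilon$. Hence, the $z\in J$ for which $\tilde G_z$
contains a given loop form the intersection of $J$ with an open box. Condition
on $\cF_K$, and let $p=P(B_K\mid\cF_K)>0$. Lemma~\ref{boxes} provides a measure
on~$F_K$. Transport it to $\cU_K$ by mapping $z$ to the lexicographically
smallest $u\in\cU_K$ with $h_u=\tilde h_z$ almost everywhere. The image $\nu$
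satisfies $I_K(\nu)\leq16^{2\Lambda}/p$, so Lemma~\ref{smooth} gives
\eqref{compare}.

For $B=\bigcap_{K\geq K_0}B_K$, it follows that
$P(B\mid\cF_K)\leq C\,P(W>0\mid\cF_K)$ for all $K\geq K_0$. By L\'evy's zero-one
law, $W>0$ almost surely on~$B$.

Finally, let $u\in\cU$. Then $h_u=\tilde h_z$ almost everywhere for some chart
and some $z$, and $z\in F_K$ for all~$K$. The set $\tilde G_z\setminus G_u$ is
finite, and distinct loops are disjoint, so $\tilde G_z$ contains only finitely
many loops. Thus, $B_K$ holds for this chart and all large~$K$. So
$\{\cU\neq\emptyset\}$ is covered by countably many events on which $W>0$ almost
surely. Proposition~\ref{sandwich} completes the proof.
\end{proof}

\subsection{Bounds and large coupling delays}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
The lower bounds are \eqref{second} together with Proposition~\ref{kappa}. For
the upper bound, divide $[0,1]$ into open intervals $J_0<\ldots<J_{2\Lambda}$ of
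equal length. Let $z_1\leq\ldots\leq z_{2\Lambda}$ be the coordinates of a point
$u$, and put $z_{2\Lambda+1}=1$. Take the smallest $i\geq0$ with
$z_{i+1}\geq\sup J_i$. Then no coordinate lies in $J_i$, and exactly $i$ of them
lie to its left. Hence, $G_u$ contains one of the $(\Lambda+1)^2$ disjoint sets
\[
J_{r+s}\times\{r-s\},\qquad 0\leq r,s\leq\Lambda .
\]
By \eqref{contain}, all of these sets contain a loop with probability
$(2\Lambda+1)^{-(\Lambda+1)^2}$, and then $\cU=\emptyset$.

For $\Lambda=1$, let $S$ be the smallest $s$ such that $[0,s]\times\{0\}$
contains a loop, and $T$ the largest $t$ such that $[t,1]\times\{0\}$ does. By
\eqref{contain}, $P(S\leq s,\,T\geq t)=s(1-t)$ for $s<t$, so $(S,T)$ has density
one on $\{s<t\}$. If $S<T$, an unblocked point has one coordinate in $[0,S]$ and
the other in $[T,1]$. Its graph contains $(S,T)\times\{1\}$ or
$(S,T)\times\{-1\}$. Given $S$ and $T$, both sets contain a loop with
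probability $(T-S)^2$. Therefore,
$1-\theta_1\geq\iint_{s<t}(t-s)^2\,ds\,dt=1/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(d)]
In this proof, all constants are absolute. Part (c) gives
$\ln(1-\theta_\Lambda)\geq-\Lambda^2\ln\Lambda-O(\Lambda^2)$, so we need an
upper bound for $P(\cU=\emptyset)$.

For $|j|<\Lambda$ and $z=(z_1,z_2)$ with $z_1<z_2$, define a point $u(j,z)$ as
follows. The pair $(a_1,b_1)$ is $(z_2,z_1)$. The next $|j|$ pairs are $(1,0)$
if $j>0$ and $(0,1)$ if $j<0$. The remaining $\Lambda-1-|j|$ pairs are $(0,0)$.
The step function of this point is $j+\ind_{(z_1,z_2]}$ on $(0,1)$. Moving one
of the remaining pairs to $(t,t)$ deletes the point with abscissa $t$ from the
graph. Hence, if $\cU=\emptyset$, each graph $G_{u(j,z)}$ contains at least
$\Lambda-|j|$ loops.

We first choose $z$ so as to avoid the loops of length greater than
$K=\Lambda^7$, called long. Fix $j$, identify $z$ with $u(j,z)$, and consider
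the squares
\[
Q_i=[0,1/K]\times[i\Lambda^{-4},\,i\Lambda^{-4}+1/K],\qquad 1\leq i\leq\Lambda^3 .
\]
On each square, $\delta$ is the $\ell^1$-distance. By \eqref{kernel}, its
uniform distribution $\nu$ has $I_K(\nu)\leq C$. By \eqref{second} and
compactness, the square is entirely blocked by long loops with probability at
most $1-c$. A loop that blocks points in two given squares lies in a fixed set
of measure at most $1+2/K-\Lambda^{-4}\leq1-\Lambda^{-4}/2$. The expected number
of long loops in this set is at most $e^{-\Lambda^3/2}$. The loops affecting
only one square are independent for different squares. So all squares are
entirely blocked by long loops with probability at most
$(1-c)^{\Lambda^3}+\Lambda^6e^{-\Lambda^3/2}$.

Thus, outside an event of probability $O(e^{-c\Lambda^3})$, we can choose points
$z^{(j)}\in[0,2/\Lambda]^2$, depending only on the long loops, such that none of
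the graphs $G^{(j)}=G_{u(j,z^{(j)})}$ contains a long loop. Condition on the
long loops, and let $N$ be the number of pairs of an index $j$ and a loop
contained in~$G^{(j)}$. If $\cU=\emptyset$, then
$N\geq\sum_{|j|<\Lambda}(\Lambda-|j|)=\Lambda^2$. Only graphs with consecutive
indices meet, and their intersection has measure at most $2/\Lambda$. So
$N=N_1+2N_2$ with independent Poisson variables, where
\[
E[N_1]\leq2\Lambda H_K=O(\Lambda\ln\Lambda),\qquad
E[N_2]\leq-2\Lambda\ln(1-2/\Lambda)=O(1).
\]
With $y=\Lambda/\ln\Lambda$, Markov's inequality for $y^N$ yields
\[
\ln P(N\geq\Lambda^2)\ \leq\ -\Lambda^2\ln y+y\,E[N_1]+y^2E[N_2]
\ =\ -\Lambda^2\ln\Lambda+O(\Lambda^2\ln\ln\Lambda).
\]
The exceptional probability $O(e^{-c\Lambda^3})$ is smaller than this bound for
large $\Lambda$, so the claim follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

For every fixed coupling delay, the overlap of the two windows forbids a
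positive limiting proportion of all permutations, and it admits a positive
limiting proportion as well. Asymptotically, short shifted cycles are the only
obstruction. They also determine the null probabilities of the admissible
transcripts, almost all of which are of order $1/m!$.

\smallskip
These findings matter if the tests of \citet{weiss26a} are extended to longer
OPs. For $\Lambda=1$ and $m\geq4$, the Pearson statistic has to be restricted to
the admissible transcripts (Example~\ref{ex}), whose probabilities are given by
Proposition~\ref{exact}. The covariance matrix of the transcript frequencies has
rank at most $A_{m,1}-1$, so the rank $m!-1$ found for $m=3$ does not persist.
Furthermore, the transcript entropy of \iid\ data stays below $\ln m!$ by an
amount with a finite positive limit (Corollary~\ref{conseq}). Hence, neither
missing self-transcripts nor a non-maximal transcript entropy is by itself
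evidence of serial dependence.

\smallskip
Some questions remain open. We have no closed form for $\theta_1$, and its
bounds are far apart. No rate of convergence is obtained in
Theorem~\ref{main}(b), so the limits should not be read as approximations for
the small $m$ used in practice. Finally, part (d) lets $m\to\infty$ first, and
it would be interesting to treat delays that grow with~$m$.

\end{document}
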